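# Nash Equilibria from Connected Level Sets in Plateau-Free Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological minimax theorems replace convexity by connectedness of intersections of level sets. We carry this replacement over to non-zero-sum games with compact Hausdorff strategy spaces and continuous payoffs. A two-person game has a pure Nash equilibrium if two conditions hold on each strategy space. First, finite intersections of upper levels of the owner's payoff and lower levels of the opponent's payoff are connected. Second, the owner's payoff is plateau-free: finite minima of its translated sections have no nonglobal local maxima. The strategy spaces need not have the fixed-point property, and the best-reply sets need not be acyclic. The statement fails without the plateau condition, without the opponent's levels, or with four players. We deduce it from an $n$-person theorem under analogous conditions, in which each player is exposed (Definition 2.2) to at most one other, and at most two players are exposed to any given one. The bound two is sharp.

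**Key Words.** Nash equilibria, minimax theorems, connectedness, plateau-free families, interval spaces, semistrict quasiconcavity.

## 1. Introduction

The minimax equality does not need convexity. By the theorems of Stachó (Ref. 1), König (Ref. 2), and Greco and Horvath (Ref. 3), it follows from connectedness of intersections of level sets, on spaces that may be far from contractible. We ask whether connectedness can also replace convexity in the equilibrium theorems of Nash (Ref. 4) and Nikaido and Isoda (Ref. 5).

There are reasons for doubt. Examples of Joó and Stachó (Refs. 6–7) show that generalized concavity conditions which suffice for minimax need not produce an equilibrium. The extensions of the Nash theorem closest to our subject all assume more than connectedness. They use contractibility (Debreu, Ref. 8; see also Horvath, Ref. 9), a continuous way of mixing strategies (Refs. 10–11), or a separation axiom for convex sets (Radul, Ref. 12, building on van de Vel, Ref. 13). Thoma, Shen, and He (Ref. 14) study connectedness of solution sets when stationary points are global optima; their existence result concerns potential games.

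We show that, for two players, connectedness does suffice once plateaus are excluded from each player's own payoff. We also obtain an $n$-person theorem, with a sharp bound on one of its hypotheses.

The proof does not apply a fixed-point theorem to best replies. It applies the Brouwer theorem to *sets* of strategies, each player answering the sets of the others by approximate maximin strategies. The topological minimax theorem then turns these sets into an approximate equilibrium. Two earlier ideas are related. Gurvich (Ref. 15) showed that a finite two-person game form which is solvable for all zero-sum payoffs is solvable for all payoffs. Maximin replies to imprecise beliefs occur in the theory of games under ambiguity (Ref. 16).

The results are stated in Section 2. Section 3 contains four lemmas, and Section 4 the proof of the main theorem. In Section 5, we test the hypotheses by counterexamples. Section 6 treats interval spaces.

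We use the following special case of the König theorem; it is also contained in Theorem 7.1 of Ref. 3.

**Theorem 1.1.** See König (Ref. 2). Let $X$ and $Y$ be nonempty compact Hausdorff spaces, and let $f:X\times Y\to\mathbb R$ be continuous. Assume that all finite intersections of sets $\{x:f(x,y)\ge\lambda\}$ are connected, and that so are all finite intersections of sets $\{y:f(x,y)\le\lambda\}$. Then
$$\max_X\min_Y f=\min_Y\max_X f .$$

Here and below, the empty set is connected, and the intersection of the empty family is the whole space. The level $\lambda\in\mathbb R$ may vary within an intersection. If all finite intersections of a family of closed subsets of a compact Hausdorff space are connected, then so are all its intersections. We use this fact without comment.

A *game* consists of a finite set of players, nonempty compact Hausdorff spaces $X_i$, and continuous payoffs $u_i$ on $X:=\prod_iX_i$. We write $X_{-i}:=\prod_{l\ne i}X_l$. A profile $x\in X$ is an *$\varepsilon$-equilibrium* if
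$$u_i(x)\ge\max_{X_i}u_i(\cdot,x_{-i})-\varepsilon\quad\text{for all } i,$$
and an *equilibrium* if this holds with $\varepsilon=0$.

A *section of $u_j$ on $X_i$* is a function $u_j(\cdot,x_{-i})$ with $x_{-i}$ fixed. The *upper* and *lower levels* of a function $h$ are the sets $\{h\ge\lambda\}$ and $\{h\le\lambda\}$. Local maxima are not required to be strict. A multifunction is *continuous* if it is upper and lower semicontinuous, and $\|\cdot\|$ always denotes the supremum norm.

## 2. Equilibrium Theorem for Plateau-Free Games

**Definition 2.1.** A family $\mathscr F$ of continuous real functions on a space $Z$ is *plateau-free* if, for every nonempty finite $H\subset\mathscr F$ and every $c\in\mathbb R^H$, each local maximum point of
$$g_c:=\min_{h\in H}(h-c_h)\tag{1}$$
is a global maximum point.

The continuous concave functions on a convex set form such a family. Proposition 6.1 gives examples without any linear structure.

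**Theorem 2.1. Two-Person Games.** A two-person game has an equilibrium if the following hold for $\{i,j\}=\{1,2\}$:

(i) the sections of $u_i$ on $X_i$ form a plateau-free family;

(ii) every finite intersection of upper levels of sections of $u_i$ on $X_i$ and lower levels of sections of $u_j$ on $X_i$ is connected.

Condition (ii) requires each payoff to satisfy the hypotheses of Theorem 1.1, compatibly with the other payoff. Mixed extensions of bimatrix games satisfy both conditions.

For more players, we fix for each $i$ a family $\mathscr F_i$ of continuous functions on $X_i$ that contains the sections of $u_i$ on $X_i$. Two points of $X_i$ are *equivalent* if no member of $\mathscr F_i$ separates them.

**Definition 2.2.** Player $j$ is *exposed* to player $i$ if some section of $u_j$ on $X_i$ takes different values at two equivalent points.

No player is exposed to himself. Nobody is exposed to $i$ if $\mathscr F_i$ separates the points of $X_i$.

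**Theorem 2.2. Main Theorem.** A game has an equilibrium if the families $\mathscr F_i$ can be chosen so that:

(i) each $\mathscr F_i$ is plateau-free;

(ii) for each $i$, every finite intersection of upper levels of members of $\mathscr F_i$ and lower levels of sections on $X_i$ of the payoffs of players exposed to $i$ is connected;

(iii) each player is exposed to at most one player, and at most two players are exposed to any given player.

To obtain Theorem 2.1, let $\mathscr F_i$ consist of the sections of $u_i$; with two players, (iii) is automatic. Example 5.3 shows that "two" cannot be replaced by "three" in (iii).

## 3. Tools and Concepts

In the first two lemmas, $Z$ is a nonempty compact Hausdorff space and $H$ is a nonempty finite subset of a plateau-free family on $Z$. With $g_c$ as in (1), put
$$P(c):=\{g_c\ge0\},\qquad D:=\{c\in\mathbb R^H:\max_Zg_c>0\}.$$
The set $D$ is open. The first lemma is a form of the known link between local–global properties and continuity of level sets (Zang and Avriel, Ref. 17).

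**Lemma 3.1. Continuity of Levels.** For $c\in D$, the set $P(c)$ is the closure of $\{g_c>0\}$. The multifunction $P$ is continuous on $D$.

**Proof.** A point where $g_c=0$ is not a global maximum point, hence not a local one. It therefore lies in the closure of $\{g_c>0\}$.

The graph of $P$ is closed and $Z$ is compact, so $P$ is upper semicontinuous. An open set that meets $P(c)$ contains a point $z$ with $g_c(z)>0$, and $z\in P(c')$ for all $c'$ near $c$. This gives lower semicontinuity. □

**Lemma 3.2. Small Sets of Near Maximizers.** Let $\varepsilon,\delta>0$. There is a continuous multifunction $K$ from $\mathbb R^H$ to $Z$ such that, for every $c$:

(i) $K(c)$ is a nonempty finite intersection of upper levels of members of $H$;

(ii) $g_c\ge\max_Zg_c-\varepsilon$ on $K(c)$;

(iii) every $h\in H$ has oscillation at most $\delta$ on $K(c)$.

**Proof.** Add $\max_Zg_c-\varepsilon$ to every coordinate of $c$. The resulting vector $e$ belongs to $D$, depends continuously on $c$, and satisfies $P(e)=\{g_c\ge\max_Zg_c-\varepsilon\}$.

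Now run once through $H$. At the step corresponding to $h$, replace the coordinate $e_h$ of the current vector $e$ by
$$\max\Big\{e_h,\ \max_{P(e)}h-\delta\Big\}.$$
This operation is continuous on $D$, by Lemma 3.1 and the Berge maximum theorem. It maps $D$ into $D$, because Lemma 3.1 provides a point where both $g_e>0$ and $h>\max_{P(e)}h-\delta$. It shrinks $P(e)$ to a set on which $h$ has oscillation at most $\delta$. Let $K(c):=P(e)$ for the final vector $e$. □

The next lemma encodes a maximin problem by finitely many numbers. The function $F$ in it may have plateaus, so Lemma 3.1 cannot be applied to $F$ directly.

**Lemma 3.3. Encoding of Maximin Problems.** Let $Z$ and $\Omega$ be nonempty compact Hausdorff spaces, and let $u:Z\times\Omega\to[-N,N]$ be continuous. Let $\varepsilon>0$, and let $H$ be a finite set of continuous functions on $Z$ such that every $u(\cdot,w)$ is within $\varepsilon$ of a member of $H$. For a nonempty closed $W\subset\Omega$ and a continuous $q:\Omega\to\mathbb R$, put
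$$F(z):=\min_{w\in W}\max\{u(z,w),q(w)\}.$$
There are vectors $c=c(W,q)\in\mathbb R^H$, bounded independently of $W$ and $q$, such that
$$g_c(z)\ge\max_Zg_c-\varepsilon\quad\Longrightarrow\quad F(z)\ge\max_ZF-3\varepsilon.\tag{2}$$
If $W$ is a continuous multifunction of a parameter and $q$ is jointly continuous in that parameter and $w$, then $c(W,q)$ is continuous in the parameter.

**Proof.** Let $\mu:=\max_ZF=F(z^*)$, and define
$$\chi(w):=\min\{1,(\mu-q(w))^+/\varepsilon\},\qquad \rho(w):=\chi(w)\mu-(1-\chi(w))N,$$
$$c_h:=\max_{w\in W}\big[\rho(w)-\|u(\cdot,w)-h\|\big].$$
The continuity assertion follows from the Berge theorem.

Let $w\in W$. If $\chi(w)>0$, then $q(w)<\mu$, and hence $u(z^*,w)\ge\mu\ge-N$. If $\chi(w)=0$, then $\rho(w)=-N$. In both cases,
$$-N\le\rho(w)\le u(z^*,w)\le N .$$
This bounds $c$. It also gives $h(z^*)\ge c_h$ for all $h$, so that $\max_Zg_c\ge0$.

Suppose that $g_c(z)\ge\max_Zg_c-\varepsilon$; then $g_c(z)\ge-\varepsilon$. Given $w\in W$, choose $h\in H$ within $\varepsilon$ of $u(\cdot,w)$. Then
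$$u(z,w)\ge h(z)-\varepsilon\ge c_h-2\varepsilon\ge\rho(w)-3\varepsilon .$$
If $q(w)\le\mu-\varepsilon$, then $\rho(w)=\mu$ and $u(z,w)\ge\mu-3\varepsilon$. Otherwise, $q(w)>\mu-\varepsilon$. Hence $F(z)\ge\mu-3\varepsilon$. □

**Lemma 3.4. Finite Subfamilies.** Consider a game with families $\mathscr F_i$ in which each player is exposed to at most one player. For every $\varepsilon>0$, there are $\delta>0$ and finite sets $H_l\subset\mathscr F_l$ such that, for each player $j$:

(i) every section of $u_j$ on $X_j$ is within $\varepsilon$ of a member of $H_j$;

(ii) $|u_j(x)-u_j(x')|\le\varepsilon$ whenever $|h(x_l)-h(x'_l)|\le\delta$ for all $l$ and all $h\in H_l$, provided that $x_i=x'_i$ in case $j$ is exposed to $i$.

**Proof.** The sections of $u_j$ on $X_j$ form a compact subset of $C(X_j)$, which gives (i).

Let $\Delta_j$ be the compact set of pairs $(x,x')$ that satisfy $|u_j(x)-u_j(x')|\ge\varepsilon$ and the proviso of (ii). For such a pair, $x_l$ and $x'_l$ are inequivalent for some $l$. Otherwise, we could pass from $x$ to $x'$ one coordinate at a time without changing $u_j$.

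Thus the open sets $\{|h(x_l)-h(x'_l)|>\delta\}$, where $l$, $h\in\mathscr F_l$, and $\delta>0$ vary, cover $\Delta_j$. Take a finite subcover for each $j$, enlarge the sets $H_l$ accordingly, and use the smallest $\delta$ that occurs. □

## 4. Proof of the Main Theorem 2.2

Choose $N>0$ with $|u_i|\le N$ for all $i$, and fix $\varepsilon>0$. We will find a $22\varepsilon$-equilibrium. This suffices, since the sets of $\varepsilon$-equilibria are compact and decrease with $\varepsilon$.

Take $\delta$ and the sets $H_l$ from Lemma 3.4, and let $K_l(\cdot)$ be the multifunctions given by Lemma 3.2.

**Step 1. States.** A *state* consists of a vector $c^l\in\mathbb R^{H_l}$ for each player $l$, and a number $t_i\in[-5N,5N]$ for each player $i$ to whom two players are exposed. Write
$$K_l:=K_l(c^l),\qquad K_{-j}:=\prod_{l\ne j}K_l .$$
If $j$ is exposed to $i$, define for $y\in X_i$
$$v_j(y):=\max\{u_j(x):x_i=y,\ x_j\in X_j,\ x_l\in K_l\text{ for }l\ne i,j\},$$
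$$a_j(y):=\max\{u_j(x):x_i=y,\ x_l\in K_l\text{ for }l\ne i\}.$$
Then $a_j\le v_j$, and both functions are jointly continuous in $y$ and the state. Up to $\varepsilon$, they are the best payoff and the actual payoff of $j$ against $y$.

Suppose that two players are exposed to $i$. Fix an order and call them $j,k$. With $t:=t_i$, put
$$q_j:=v_k+t,\qquad q_k:=a_j-t,\tag{3}$$
regarded as functions on $X_{-j}$ and $X_{-k}$ through the $i$th coordinate. Put also
$$G:=\max\{v_j,v_k+t\},\qquad m:=\min_{K_i}G,$$
$$d_j:=\min_{K_i}(2G-m-a_j),\qquad d_k:=\min_{K_i}(2G-m-a_k-t).$$
For every player $l$ not covered by (3), let $q_l:=-N$. By hypothesis (iii), each player receives exactly one function $q_l$.

**Step 2. A Fixed State.** Define a map on states as follows.

(a) Replace $c^l$ by the vector $c(K_{-l},q_l)$ of Lemma 3.3, applied to $u_l$ on $X_l\times X_{-l}$ with the set $H_l$.

(b) Replace $t_i$ by the point of $[-5N,5N]$ nearest to $t_i+d_k-d_j$.

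This map is continuous and has bounded range, so it has a fixed point by the Brouwer theorem. We work at this state from now on. By (2) and Lemma 3.2(ii),
$$F_l\ge\max_{X_l}F_l-3\varepsilon\ \text{ on }K_l,\qquad\text{where } F_l(\xi):=\min_{w\in K_{-l}}\max\{u_l(\xi,w),q_l(w)\}.\tag{4}$$

We claim that, whenever two players $j,k$ are exposed to $i$,
$$d_j=d_k.\tag{5}$$
If $t=-5N$, then $G=v_j$, so $d_j\le2N$ and $d_k\ge3N$; rule (b) would increase $t$. If $t=5N$, then $G=v_k+t$, so $d_k\le2N$ and $d_j\ge3N$; rule (b) would decrease $t$. Hence $t$ is interior, and (5) follows.

**Step 3. Use of the Minimax Theorem.** Fix a profile $z\in\prod_lK_l$. Let $j$ be exposed to $i$. Denote by $f_j(\xi,y)$ the value of $u_j$ when $j$ plays $\xi$, $i$ plays $y$, and every other player $l$ plays $z_l$. Put
$$v_j^0:=\max_{\xi\in X_j}f_j(\xi,\cdot),\qquad a_j^0:=f_j(z_j,\cdot).$$
By Lemmas 3.2(iii) and 3.4(ii),
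$$|u_j(\xi,w)-f_j(\xi,w_i)|\le\varepsilon\quad\text{for }\xi\in X_j,\ w\in K_{-j},\tag{6}$$
$$0\le v_j-v_j^0\le\varepsilon,\qquad0\le a_j-a_j^0\le\varepsilon.\tag{7}$$

Let $q_j^0$ be obtained from $q_j$ by writing $v^0,a^0$ in place of $v,a$; if $q_j=-N$, let $q_j^0=-N$. Then $0\le q_j-q_j^0\le\varepsilon$. Each lower level of $q_j^0$ is empty or is an intersection of lower levels of sections on $X_i$ of payoffs of players exposed to $i$.

Consider the function $\max\{f_j(\xi,y),q_j^0(y)\}$ on $X_j\times K_i$. Each of its upper levels in $\xi$ is either $X_j$ or an upper level of a section of $u_j$. Each of its lower levels in $y$ is empty or is an intersection of sets occurring in hypothesis (ii) for player $i$; here we use Lemma 3.2(i). Thus Theorem 1.1 applies to this function. Together with (4), (6), and (7), it gives
$$\begin{aligned}
\min_{K_i}\max\{a_j,q_j\}&\ge F_j(z_j)\ge\max_{X_j}F_j-3\varepsilon\\
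&\ge\max_{\xi\in X_j}\min_{K_i}\max\{f_j(\xi,\cdot),q_j^0\}-4\varepsilon\\
&=\min_{K_i}\max\{v_j^0,q_j^0\}-4\varepsilon\\
&\ge\min_{K_i}\max\{v_j,q_j\}-5\varepsilon .
\end{aligned}\tag{8}$$
This holds for every exposed player.

**Step 4. Choice of Strategies.** We show that every player $i$ has a strategy $x_i\in K_i$ such that
$$v_j(x_i)-a_j(x_i)\le21\varepsilon\quad\text{for every }j\text{ exposed to }i.\tag{9}$$
If nobody is exposed to $i$, any point of $K_i$ will do.

*Case 1. Only $j$ is exposed to $i$.* Since $q_j=-N$, inequality (8) reads
$$\min_{K_i}a_j\ge\min_{K_i}v_j-5\varepsilon .$$
A minimizer of $v_j$ on $K_i$ therefore satisfies (9).

*Case 2. Both $j$ and $k$ are exposed to $i$.* Apply (8) first to $k$ and then to $j$. In view of (3),
$$\min_{K_i}\max\{a_j,a_k+t\}\ge\min_{K_i}\max\{a_j,v_k+t\}-5\varepsilon\ge m-10\varepsilon .$$
Hence $K_i$ is covered by the closed sets
$$E_j:=\{a_j\ge m-10\varepsilon\},\qquad E_k:=\{a_k+t\ge m-10\varepsilon\}.$$
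Evaluating at a minimizer of $G$ on $K_i$ gives $\min\{d_j,d_k\}\le10\varepsilon$. By (5), both $d_j$ and $d_k$ are at most $10\varepsilon$.

Now let
$$Q:=\{y\in K_i:v_j^0(y)\le m+10\varepsilon,\ \ v_k^0(y)+t\le m+10\varepsilon\}.$$
This set is connected, by hypothesis (ii). At a point of $K_i$ where the minimum defining $d_j$ is attained,
$$(G-m)+(G-a_j)\le10\varepsilon,$$
and both summands are nonnegative. That point therefore belongs to $Q\cap E_j$. In the same way, $Q\cap E_k\ne\varnothing$.

Since $Q$ is connected, there is a point $x_i\in Q\cap E_j\cap E_k$. By (7),
$$v_j(x_i)\le m+11\varepsilon,\qquad v_k(x_i)+t\le m+11\varepsilon .$$
Together with $x_i\in E_j\cap E_k$, this proves (9).

**Step 5. Conclusion.** Let $x=(x_i)$ be the profile just chosen. If $j$ is exposed to $i$, then Lemma 3.4(ii) and (9) give
$$u_j(x)\ge a_j(x_i)-\varepsilon\ge v_j(x_i)-22\varepsilon\ge\max_{X_j}u_j(\cdot,x_{-j})-22\varepsilon .$$
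If $j$ is exposed to nobody, then $q_j=-N$, and each $u_j(\xi,\cdot)$ has oscillation at most $\varepsilon$ on $K_{-j}$. By (4),
$$u_j(x)\ge F_j(x_j)\ge\max_{X_j}F_j-3\varepsilon\ge\max_{X_j}u_j(\cdot,x_{-j})-4\varepsilon .$$
Thus $x$ is a $22\varepsilon$-equilibrium. □

## 5. Comments on the Hypotheses

**Plateaus Must Be Excluded.** Theorem 1.1 tolerates plateaus. Theorem 2.1 does not, even in the payoff of only one player.

**Example 5.1.** Let $X_1:=[-4,4]^2$ and $X_2:=\{y\in\mathbb R^2:1\le\|y\|\le2\}$. Define
$$u_1(x,y):=-\|x+2y\|+2(y_1+y_2),$$
$$u_2(x,y):=(\|x\|-1-\|y-x\|)^++2(x_1+x_2).$$
The sections of $u_1$ on $X_1$ are concave, hence plateau-free. We check Theorem 2.1(ii). By a rectangle we mean one with sides parallel to the axes.

Each payoff is nondecreasing in each coordinate of the opponent's strategy. The upper levels of $u_1(\cdot,y)$ are rectangles. An upper level of $u_2(x,\cdot)$ is either $X_2$ or a rectangle contained in $X_2$, because a square $\{\|y-x\|\le r\}$ with $r<\|x\|-1$ misses $[-1,1]^2$.

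A nonempty intersection of a rectangle with lower levels of nondecreasing functions is star-shaped about the lower left corner of the rectangle. It remains to consider intersections of lower levels alone in $X_2$. These are connected, since every point of $X_2$ is joined to $(-2,-2)$ by a coordinatewise nonincreasing path in $X_2$.

There is no equilibrium. The only best reply to $y$ is $x=-2y$, and then $\|x\|\ge2$. Against this $x$, the first term of $u_2$ equals $0$ at $y$ and equals $1$ at $2x/\|x\|\in X_2$.

**A Space of Circles with a Rotating Gap.** The next two examples use a variant of the classical continuous multifunction without continuous selections (see Ref. 18). Let $\mathbb T:=\mathbb R/3\mathbb Z$, with its usual distance $d$, and let $B:=[-2,2]^2$. For $b\in\mathbb R^2\setminus\{0\}$, put $\theta(b):=(3/2\pi)\arg b\in\mathbb T$. Define the compact space
$$Y:=\big\{(b,\omega)\in B\times\mathbb T:\ \|b\|\le1\ \text{ or }\ d(\omega,\theta(b))\ge\tfrac32(\|b\|-1)\big\}.$$
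The fiber over $b$ is $\mathbb T$ if $\|b\|\le1$, and otherwise an arc avoiding $\theta(b)$. In particular,
$$(b,\omega)\in Y,\ \ \|b\|=2\quad\Longrightarrow\quad d(\omega,\theta(b))=3/2.\tag{10}$$

Every segment in $B$ lifts to a path in $Y$, starting at any prescribed point over its origin, along which $\omega$ is a Lipschitz function of $b$ with a universal constant. Indeed, split the segment into at most three pieces. Where $\|b\|\le1$, keep $\omega$ fixed. Where $\|b\|\ge1$, write
$$\omega=\theta(b)+\tfrac32+\sigma(2-\|b\|),\qquad|\sigma|\le\tfrac32,$$
and keep $\sigma$ fixed.

It follows that the projection $Y\to B$ is open and that preimages of convex sets are connected. By openness, the continuous concave functions of $b$ form a plateau-free family on $Y$.

**The Opponent's Levels Are Needed.**

**Example 5.2.** Let $X_1:=B$ and $X_2:=Y$. Let $e(\omega)$ be the point with $\|e(\omega)\|=2$ and $\theta(e(\omega))=\omega$. Define
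$$u_1(x,(b,\omega)):=-\|x-e(\omega)\|,\qquad u_2(x,(b,\omega)):=-\|b-x\| .$$
Theorem 2.1(i) holds, and for each player all intersections of upper levels of his own sections are connected. At an equilibrium we would have $b=x=e(\omega)$, which contradicts (10).

**Three Exposed Players Are Too Many.**

**Example 5.3.** For $j=1,2,3$, define Lipschitz functions
$$\beta_j(\omega):=(1-d(\omega,j))^+,\qquad\tau_j(b):=\min\{\|b\|,1\}\,\beta_j(\theta(b)),\quad\tau_j(0):=0,$$
$$\varphi_j(b,\omega):=\max\{\beta_j(\omega),\tau_j(b)\}-\tfrac23\tau_j(b)\in[0,1].$$
We have $\sum\beta_j=1$ and $\sum\tau_j\le1$. At every point of $Y$,
$$\varphi_k=\max_j\varphi_j\quad\Longrightarrow\quad\beta_k(\omega)>0.\tag{11}$$
Indeed, suppose that $\varphi_k$ is maximal and $\beta_k=0$. Then $\varphi_k=\tau_k/3$, so $\beta_j\le\tau_k/3+2\tau_j/3$ for both $j\ne k$. Adding these two inequalities gives $1\le2/3$.

Some $\beta_k(\omega)$ always vanishes, so by (11) the three numbers $\varphi_j$ are never all equal. For $s\in[0,1]^3$, let
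$$p(s):=\sum_js_j\big(\cos(2\pi j/3),\ \sin(2\pi j/3)\big).$$
Then $\eta:=\min_Y\|p\circ\varphi\|>0$. If $p(s)\ne0$ and $s_k$ is a largest coordinate of $s$, then $d(\theta(p(s)),k)\le1/2$. Combining this with (11), we obtain
$$d\big(\theta(p(\varphi(b,\omega))),\ \omega\big)<3/2\quad\text{on }Y.\tag{12}$$
Let $\gamma(s):=2p(s)/\max\{\|p(s)\|,\eta\}$. This is a Lipschitz map into $B$.

Player $0$ chooses $y=(b,\omega)\in Y$, and player $j\in\{1,2,3\}$ chooses $s_j\in[0,1]$. For a large constant $M$, the payoffs are
$$u_0:=-\|b-\gamma(s)\|-M(s_1+s_2+s_3),$$
$$u_j:=-|s_j-\varphi_j(y)|-\varphi_j(y)-M(b_1+b_2).$$

*There is no equilibrium.* At an equilibrium, $s=\varphi(y)$ and $b=\gamma(s)$. Hence $\|b\|=2$ and $\theta(b)=\theta(p(\varphi(y)))$, so (10) contradicts (12).

*The hypotheses hold.* Let $\mathscr F_0$ consist of the sections of $u_0$ on $Y$, and let $\mathscr F_j$ consist of all continuous concave functions on $[0,1]$. These families are plateau-free. Nobody is exposed to players $1,2,3$.

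We verify Theorem 2.2(ii), allowing lower levels of the payoffs of *all* the other players. On the space of player $j\ge1$, all the levels concerned are intervals, since $u_0$ is monotone in $s_j$ for large $M$.

On $Y$, a nonempty finite intersection $C$ of the levels concerned is defined by a condition $b\in R$, with $R\subset B$ a rectangle, and finitely many conditions
$$\psi(\varphi_j(y))+M(b_1+b_2)\ge\lambda .$$
Here each $\psi(r)=|s_j-r|+r$ is nondecreasing and $2$-Lipschitz. Let $b^+$ be the upper right corner of $R$. From any point of $C$, lift the segment from $b$ to $b^+$ as described above. If $M$ exceeds a universal constant, the left-hand sides do not decrease along this lift. Thus every point of $C$ is joined within $C$ to the part of $C$ lying over $b^+$.

Over $b^+$, each nontrivial condition has the form $\beta_j(\omega)\ge r$ with $r>\tau_j(b^+)\ge0$. It defines an arc with center $j$ and radius less than $1$. Any intersection of such arcs is connected, which settles the case $\|b^+\|\le1$. If $\|b^+\|>1$, then $\tau_j(b^+)=\beta_j(\theta(b^+))$. The arcs and the fiber are then intervals of $\mathbb T\setminus\{\theta(b^+)\}$, and their intersection is again connected. Hence $C$ is connected.

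This game satisfies all the hypotheses of Theorem 2.2, except that up to three players are exposed to player $0$. It also satisfies the literal four-person version of the hypotheses of Theorem 2.1.

**Remark 5.1. No Hidden Acyclicity.** In Example 5.3, freeze $s_3=1/2$, or $s_2=s_3=1/2$. The remaining game satisfies Theorem 2.2 or Theorem 2.1, respectively. The space $Y$ retracts onto the circle $\{0\}\times\mathbb T$, so it lacks the fixed-point property. This circle is also the set of best replies of player $0$ to $s=(1/2,1/2,1/2)$. Thus our hypotheses imply neither contractibility of the strategy spaces nor acyclicity of the best-reply sets.

**Remark 5.2. Limits of the Result.** Theorem 2.1 uses Theorem 1.1 but does not contain it, since plateaus are harmless in zero-sum games. We have treated only continuous payoffs. We do not know whether, in Theorem 2.2, a player may be exposed to two others. In particular, the literal three-person version of Theorem 2.1 remains open.

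## 6. Equilibria in Interval Spaces

Following Stachó (Ref. 1), an *interval space* is a space $Z$ in which every pair $a,b$ is assigned a connected set $[\![a,b]\!]$ containing $a$ and $b$. This assignment need not be continuous.

A function $h$ is *quasiconcave* if $h\ge\min\{h(a),h(b)\}$ on $[\![a,b]\!]$ for all $a,b$. It is *semistrictly quasiconcave* if, in addition, this inequality is strict on $[\![a,b]\!]\setminus\{a,b\}$ whenever $h(a)\ne h(b)$. It is *(semistrictly) quasiconvex* if $-h$ is (semistrictly) quasiconcave.

**Proposition 6.1.** On a Hausdorff interval space, the continuous semistrictly quasiconcave functions form a plateau-free family.

**Proof.** Let $g_c$ be as in (1), and suppose that $g_c(a)<g_c(b)$. After translating $c$, we may assume that $g_c(a)=0$.

Let $z\in[\![a,b]\!]\setminus\{a\}$ and $h\in H$. If $h(a)>c_h$, then $h(z)>c_h$ by quasiconcavity. If $h(a)=c_h$, then $h(a)<h(b)$, and $h(z)>c_h$ by semistrictness. Hence $g_c(z)>0$.

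The point $a$ is not isolated in the connected Hausdorff space $[\![a,b]\!]$. So $a$ is not a local maximum point of $g_c$. □

An intersection of upper levels of quasiconcave functions and lower levels of quasiconvex functions contains $[\![a,b]\!]$ whenever it contains $a$ and $b$. It is therefore connected. Theorem 2.1 now gives a non-zero-sum counterpart of the Stachó minimax theorem.

**Theorem 6.1.** A two-person game on compact Hausdorff interval spaces has an equilibrium if each payoff is continuous, semistrictly quasiconcave in its owner's strategy, and quasiconvex in the opponent's strategy.

**Theorem 6.2.** Consider an $n$-person game on compact Hausdorff interval spaces, in which each payoff is continuous and semistrictly quasiconcave in its owner's strategy. The game has an equilibrium in each of the following cases.

(i) On each $X_i$, the continuous semistrictly quasiconcave functions separate points.

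(ii) Each payoff is quasiconvex in the strategy of each other player. Moreover, among the pairs $(i,j)$, $i\ne j$, for which some section of $u_j$ on $X_i$ is not semistrictly quasiconvex, each $j$ occurs at most once as second entry, and each $i$ at most twice as first entry.

**Proof.** Let $\mathscr F_i$ consist of all continuous semistrictly quasiconcave functions on $X_i$. In case (i), nobody is exposed to anybody. In case (ii), $j$ can be exposed to $i$ only if $(i,j)$ is one of the listed pairs. In both cases, Proposition 6.1 and the observation following it show that Theorem 2.2 applies. □

Case (i) contains the Nikaido–Isoda theorem for continuous concave games on compact convex subsets of Hausdorff locally convex spaces. Case (ii), with no listed pairs, contains the Nash theorem for finite games.
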